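# Monotone Potentials and the Jacobian of the Discrete Inverse Sturm–Liouville Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Chan and Morini tested their inexact Cayley transform method by recovering an increasing potential from the $n$ eigenvalues of its finite difference matrix. For the differential equation, one spectrum does not determine such a potential. We ask whether the discrete problem is nevertheless well posed, and how it behaves as $n$ grows. We prove uniqueness among nondecreasing potentials under explicit size bounds that do not deteriorate with $n$, and show that some such bound is necessary. Among the positive multiples of a strictly increasing potential, exactly $\lfloor (n-1)^2/4\rfloor$ have a singular Jacobian, counted with nullity. If $q\in C^1$ and $q'>0$, then for all positive multiples of $q$ outside a discrete set, the condition number of the Jacobian has exact order $n^{5/2}$. For these multiples, a preconditioner that is independent of $q$ and costs $O(n)$ operations keeps the condition number bounded as $n\to\infty$.

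**Keywords.** Inverse eigenvalue problem, Sturm–Liouville problem, monotone potential, preconditioner

**AMS subject classifications.** 65F18, 65L09, 34A55, 65F08.

## 1 Introduction

The Cayley transform method of Friedland, Nocedal and Overton [7], its inexact version by Bai, Chan and Morini [2], and later variants such as [15] are all analyzed under a nonsingularity assumption on the Jacobian at the solution. We study this Jacobian for the second test problem of [2], which comes from

$$-u''+q(x)u=\lambda u,\qquad u(0)=u(\pi)=0. \tag{1}$$

We begin with the notation. Let $n\ge3$, $N=n+1$, $h=\pi/N$ and $\ell=\lfloor n/2\rfloor$. For $\mathbf c\in\mathbb R^n$ put

$$A(\mathbf c)=A_0+\operatorname{diag}(\mathbf c),\qquad A_0=\operatorname{tridiag}(-1,2,-1).$$

Central differences for (1) give $c_j=h^2q(jh)$. The eigenvalues $\lambda_1(\mathbf c)<\dots<\lambda_n(\mathbf c)$ of $A(\mathbf c)$ are simple, and the inverse problem is to find $\mathbf c$ from them. If $U=[\mathbf u_1,\dots,\mathbf u_n]$ is an orthogonal matrix of eigenvectors, the Jacobian of $\mathbf c\mapsto\boldsymbol\lambda(\mathbf c)$ has entries $[J(\mathbf c)]_{ij}=[\mathbf u_i]_j^2$.

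In [2, Example 2] this problem is solved for $q(x)=e^{3x}$ and $n=100$. There are two reasons to be surprised that this works. First, $q$ lies in an infinite-dimensional family of potentials with the same spectrum for (1), see [13], and the members of this family that are $C^1$-close to $q$ are also increasing. Second, $\mathbf c\to\mathbf 0$ as the mesh is refined, and $J(\mathbf 0)$ has nullity $\ell$. We therefore ask: *does one discrete spectrum determine an increasing potential, and what happens to the Jacobian as $n\to\infty$?*

The classical uniqueness theorems need more data or a symmetry. Borg [3] uses two boundary conditions or a symmetric potential. For matrices, one spectrum suffices in the persymmetric case [9], when $\mathbf c$ is constant [4], or when half of the matrix is known [8]. For finite difference reconstruction methods see [1, 5]. Over $\mathbb C$ the discrete problem generically has $n!$ solutions [6].

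The closest work that we know is by Korotyaev and Kutsenko [11], on antisymmetric periodic potentials of period $2k$. They prove that sufficiently small multiples of a generic such potential have a nonsingular Jacobian and belong to isospectral sets of $2^k$ antisymmetric potentials. Their smallness threshold is not explicit and depends on $k$ and on the potential. We know of no earlier uniqueness theorem for monotone $\mathbf c$, and of no sharp conditioning estimate in this setting.

In this paper, we rewrite the Jacobian equation as a symmetric system on a triangular grid. The part of this system that depends on $\mathbf c$ is positive definite exactly when $\mathbf c$ is strictly increasing. This has the following consequences.

- For strictly increasing $\mathbf c$, the matrix $J(\tau\mathbf c)$ is singular for exactly $\lfloor(n-1)^2/4\rfloor$ values $\tau>0$, counted with nullity (Theorem 1).
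- Two nondecreasing vectors with the same spectrum are equal if their entries lie in one interval of length less than $2\cos h-2\cos2h\sim3h^2$. A second sufficient condition involves only the spectrum (Theorem 2). The order $h^2$ is optimal (Corollary 1).
- Let $q\in C^1$ with $q'>0$. Under a nonresonance condition, which holds for all positive multiples of $q$ outside a discrete set, we determine $\|J\mathbf v\|$ up to constant factors for large $n$. This yields a mesh-independent preconditioner and the condition number $n^{5/2}$ (Theorems 4–6). The choice of a preconditioner was left open in [2].

The discrete spectrum carries more information than the spectrum of (1) for a simple reason. Conjugation by $\operatorname{diag}((-1)^j)$ gives

$$4-\lambda_{N-k}(\mathbf c)=\lambda_k(-\mathbf c). \tag{2}$$

So the bottom of the discrete spectrum approximates the spectrum of $q$, and the top encodes that of $-q$. We also prove that these two Dirichlet spectra determine $q$ among strictly increasing $C^1$ potentials with values in a given interval of length less than 3 (Theorem 3).

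Our triangular system is a discrete relative of the hyperbolic problem for the Gelfand–Levitan kernel, which Rundell and Sacks [14] used for reconstruction. We note that our uniqueness results hold within the monotone class only, and that they do not assert existence.

In §2, we derive the triangular system. In §3, we describe the singular Jacobians. In §4, we prove uniqueness. In §5, we study mesh refinement, and in §6 we give two examples.

## 2 The Jacobian Equation

Let $\mathcal L$ be the space of strictly lower triangular $n\times n$ matrices with the Frobenius inner product and norm $\|\cdot\|$. We write $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms. Vectors and operators carry the 2-norm. Entries $X_{ij}$ outside $1\le j<i\le n$ are read as zero. For $X\in\mathcal L$,

$$A_0X-XA_0=BX+\operatorname{diag}(DX), \tag{3}$$

where $BX\in\mathcal L$ and $DX\in\mathbb R^n$ are given by

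$$[BX]_{ij}=X_{i,j+1}+X_{i,j-1}-X_{i+1,j}-X_{i-1,j},\qquad [DX]_i=X_{i,i-1}-X_{i+1,i}.$$

The operator $B$ is symmetric on $\mathcal L$. Define the symmetric operators

$$[W(\mathbf c)X]_{ij}=(c_i-c_j)X_{ij},\qquad T(\mathbf c)=B+W(\mathbf c).$$

**Lemma 1** *For all $\mathbf c,\mathbf v\in\mathbb R^n$, the operators $J=J(\mathbf c)$ and $T=T(\mathbf c)$ have the same nullity, and*

$$\det T=\det J\cdot\prod_{i>j}(\lambda_i-\lambda_j), \tag{4}$$

$$\|J\mathbf v\|^2=\min_{X\in\mathcal L}\left(\|\mathbf v+2DX\|^2+2\|TX\|^2\right). \tag{5}$$

**Proof:** Consider the map $\Phi(\mathbf v,Z)=\operatorname{diag}(\mathbf v)+A(\mathbf c)Z-ZA(\mathbf c)$ with $Z$ skew-symmetric. This is the linearization underlying the Cayley transform method. If $Z=X-X^T$ with $X\in\mathcal L$, then by (3),

$$\Phi(\mathbf v,Z)=\operatorname{diag}(\mathbf v+2DX)+TX+(TX)^T.$$

So $\Phi$ is block triangular with diagonal blocks $I$ and $T$.

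Now choose $\det U=1$ and put $\tilde Z=U^TZU$. The diagonal of $U^T\Phi U$ is $J\mathbf v$. Its $(i,j)$ entry for $i>j$ is $(\lambda_i-\lambda_j)\tilde Z_{ij}$ plus a term that depends only on $\mathbf v$. So in these coordinates $\Phi$ is block triangular with diagonal blocks $J$ and $\operatorname{diag}(\lambda_i-\lambda_j)$. Conjugation by $U\in SO(n)$ has determinant one on both the symmetric and the skew-symmetric matrices. This proves (4) and the statement on nullities. Minimizing $\|\Phi\|^2$ over $Z$ in the two coordinate systems gives (5). □

We shall also index entries by $s=i-j$ and $t=i+j$. The *sites* are the pairs $(s,t)$ with $s\equiv t\pmod 2$ and $0<s<t<2N-s$. Then

$$(BX)(s,t)=-X(s+1,t+1)+X(s+1,t-1)+X(s-1,t+1)-X(s-1,t-1), \tag{6}$$

with $X=0$ on the lines $s=0$, $t=s$ and $t=2N-s$. A site is even or odd according to the parity of $s$. This splits $\mathcal L=\mathcal L_e\oplus\mathcal L_o$, and $B$ maps each part into the other. Counting sites gives

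$$\dim\mathcal L_e=\lfloor(n-1)^2/4\rfloor,\qquad\dim\mathcal L_o=\dim\mathcal L_e+\ell.$$

Let $\gamma=2\cos h-2\cos2h$. This is the smallest gap between the eigenvalues $2-2\cos kh$ of $A_0$.

**Lemma 2** *Let $E\in\mathcal L$ vanish on the subdiagonal $s=1$. Then*

$$E(s,t)=-\sum_{s'<s<t'<t}(BE)(s',t')=\sum_{s'<s,\ t<t'<2N-s}(BE)(s',t'), \tag{7}$$

*where the sums run over sites of parity opposite to that of $(s,t)$. Moreover,*

$$\|E\|_\infty\le\tfrac12\|BE\|_1,\qquad\gamma\|E\|\le\|BE\|. \tag{8}$$

**Proof:** By (6), each sum telescopes to the values of $E$ at the four corners of a rectangle. One corner is $(s,t)$. Two lie on the line $s=0$ or $s=1$, and the fourth is $(s,s)$ or $(s,2N-s)$. This proves (7). The two sums involve disjoint sets of sites, which gives the first bound in (8).

Next, $DE=0$, so $Z=E-E^T$ satisfies $A_0Z-ZA_0=BE+(BE)^T$. In an orthonormal eigenbasis of $A_0$, the skew-symmetric matrix $Z$ has zero diagonal. Hence $\|A_0Z-ZA_0\|\ge\gamma\|Z\|$, which is the second bound. □

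The first sum in (7) defines an operator $G:\mathcal L_o\to\mathcal L_e$ with entries $0$ and $-1$ such that $GB=I$ on $\mathcal L_e$. In particular, $B$ is injective on $\mathcal L_e$.

Let $\mathcal O=\{1,3,\dots,2\ell+1\}$ be the set of odd integers in $[1,N]$. We extend every function $f$ on $\mathcal O$ by $f(2N-t)=f(t)$. Define $X^f\in\mathcal L_o$ by $X^f(s,t)=f(t)-f(s)$ at the odd sites.

**Lemma 3** *The kernel of $B$ consists of the matrices $X^f$ and has dimension $\ell$. We have $[DX^f]_i=f(2i-1)-f(2i+1)$. Every $X\in\mathcal L$ can be written as*

$$X=X^f+X',\qquad\|X'\|_\infty\le\|BX\|_1\le N\|BX\|. \tag{9}$$

**Proof:** The expression $f(t)-f(s)$ vanishes for $t=s$ and $t=2N-s$. Hence $BX^f=0$ by (6), and the formula for $DX^f$ follows. Since $X^f=0$ only for constant $f$, these matrices form a space of dimension $\ell$. As $B$ is symmetric and injective on $\mathcal L_e$, its rank is $2\dim\mathcal L_e$, so its nullity is $\ell$.

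Transposing $GB=I$ gives $BG^T=I$ on $\mathcal L_e$. Write $X=X_e+X_o$ and put $X'=GBX_e+G^TBX_o$. Then $BX'=BX$, and the bound follows because the entries of $G$ are $0$ or $-1$. □

## 3 The Singular Jacobians

The matrix $J(\mathbf c)$ is not symmetric and its entries are not polynomials in $\mathbf c$. Lemma 1 replaces it by a symmetric pencil.

**Theorem 1** *Let $\mathbf d\in\mathbb R^n$ be strictly increasing.*

*(a) For every $\mathbf c\in\mathbb R^n$, the polynomial $\tau\mapsto\det T(\mathbf c+\tau\mathbf d)$ has degree $\binom n2$ and only real zeros. The multiplicity of a zero is the nullity of $J(\mathbf c+\tau\mathbf d)$.*

*(b) Counted with nullity, there are exactly $\lfloor(n-1)^2/4\rfloor$ values $\tau>0$ for which $J(\tau\mathbf d)$ is singular.*

*(c) For every $\mathbf c\in\mathbb R^n$, the matrix $J(\mathbf c)$ is nonsingular if and only if $\boldsymbol\lambda$ is injective on some neighborhood of $\mathbf c$.*

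**Proof:** The operator $W=W(\mathbf d)$ is positive definite, and $T(\mathbf c+\tau\mathbf d)=T(\mathbf c)+\tau W$. So the zeros are the eigenvalues of the symmetric operator $-W^{-1/2}T(\mathbf c)W^{-1/2}$. With Lemma 1, this proves (a).

The operator $\hat B=W^{-1/2}BW^{-1/2}$ interchanges $\mathcal L_e$ and $\mathcal L_o$, and is injective on $\mathcal L_e$. Its nonzero eigenvalues are therefore $\pm\tau_k$, where the $\tau_k$ are the $\dim\mathcal L_e$ singular values of $\hat B|_{\mathcal L_e}$. This proves (b).

In (c), one direction is the inverse function theorem. Suppose that $J(\mathbf c)$ is singular. The discriminant of $\tau\mapsto\det T(\mathbf c'+\tau\mathbf d)$ is a polynomial in $\mathbf c'$, and it is not identically zero. Indeed, as $R\to\infty$,

$$R^{-\binom n2}\det T(R\mathbf a+R\tau\mathbf d)\to\prod_{i>j}\big(a_i-a_j+\tau(d_i-d_j)\big),$$

and the limit has simple zeros for generic $\mathbf a$. So there are points $\mathbf c'$ arbitrarily close to $\mathbf c$ for which all zeros are simple. They are real by (a), and one of them tends to $0$ as $\mathbf c'\to\mathbf c$.

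By (4), $\det J$ therefore takes both signs in every ball about $\mathbf c$. If $\boldsymbol\lambda$ were injective on a closed ball, its Brouwer degree would be constant on the connected image of the open ball. This degree equals the sign of $\det J$ at each regular point, which is a contradiction. □

## 4 Uniqueness Analysis

For $\mathbf a,\mathbf b\in\mathbb R^n$ and $i>j$, put

$$w_{ij}=\tfrac12(a_i+b_i-a_j-b_j),\qquad z_{ij}=\tfrac12(a_i-b_i+a_j-b_j),\qquad\mu=w+|z|.$$

Then $w+z$ has entries $a_i-b_j$, and $w-z$ has entries $b_i-a_j$. Hence $\mu_{ij}=\max\{a_i-b_j,\,b_i-a_j\}$. Products with $w$, $z$ and $\mu$ are taken entrywise.

### 4.1 A Preliminary Lemma

**Lemma 4** *Let $\mathbf a+\mathbf b$ be nondecreasing and nonconstant, and let $\|\mu\|_\infty<\gamma$ or $\|\mu\|_1<2$. Suppose that $X,\tilde X\in\mathcal L$ satisfy*

$$BX=-(w+z)X,\qquad B\tilde X=-(w-z)\tilde X,$$

*and that $X+\tilde X$ vanishes on the subdiagonal. Then $X=0$.*

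**Proof:** Let $Y(s,t)=(-1)^s\tilde X(s,t)$. Since $B$ interchanges the parities, $BY=(w-z)Y$. The symmetry of $B$ gives

$$0=\langle BY,X\rangle-\langle Y,BX\rangle=2\sum wXY.$$

Put $S=X+Y$ and $E=X-Y$. Then $E$ vanishes on the subdiagonal, and

$$\sum wS^2=\sum wE^2,\qquad BE=-wS-zE. \tag{10}$$

As $w\ge0$, the Cauchy–Schwarz inequality gives $(BE)^2\le\mu\,(wS^2+|z|E^2)$ at each site. By (10), $\sum(wS^2+|z|E^2)=\sum\mu E^2$. Consequently

$$\|BE\|^2\le\|\mu\|_\infty\sum\mu E^2\le\|\mu\|_\infty^2\|E\|^2,\qquad\|BE\|_1^2\le\|\mu\|_1\sum\mu E^2\le\|\mu\|_1^2\|E\|_\infty^2. \tag{11}$$

Under either hypothesis on $\mu$, comparison with (8) forces $E=0$. Then $S=2X$, and (10) gives $wX=0$.

Choose $k$ with $a_{k+1}+b_{k+1}>a_k+b_k$. Then $X$ vanishes on the block $R_k=\{(i,j):j\le k<i\}$. The equation for $X$ at $(i,k)$ with $i\ge k+2$ gives $X_{i,k+1}=0$, so $X$ vanishes on $R_{k+1}$. The equation at $(k+1,j)$ with $j<k$ gives $X_{kj}=0$, so $X$ vanishes on $R_{k-1}$. By induction, $X$ vanishes on all the blocks, and they cover the triangle. □

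### 4.2 The Uniqueness Theorems

**Theorem 2** *Let $\mathbf a$ and $\mathbf b$ be nondecreasing, and let $A(\mathbf a)$ and $A(\mathbf b)$ have the same eigenvalues $\lambda_1^*,\dots,\lambda_n^*$, with mean $\bar\lambda$. Suppose that*

$$\max\{a_n-b_1,\ b_n-a_1\}<\gamma, \tag{12}$$

*or that*

$$\sum_{i=1}^n(\lambda_i^*-\bar\lambda)^2\le2(n-1)+\frac4{n^3}. \tag{13}$$

*Then $\mathbf a=\mathbf b$. Moreover, $J(\mathbf a)$ is nonsingular unless $\mathbf a$ is constant.*

**Proof:** Condition (12) gives $\|\mu\|_\infty<\gamma$. To use (13), we take the traces of the matrices and of their squares. They show that $\mathbf a$ and $\mathbf b$ have the same mean $\bar a$, and that

$$\nu\equiv\sum_i(a_i-\bar a)^2=\sum_i(b_i-\bar a)^2=\sum_i(\lambda_i^*-\bar\lambda)^2-2(n-1).$$

So (13) gives

$$\|\mu\|_1^2\le\binom n2\sum_{i,j=1}^n(a_i-b_j)^2=n^2(n-1)\nu<4.$$

If $\mathbf a+\mathbf b$ is constant, then both vectors are constant, and they are equal because their means agree. Assume that it is not constant.

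Let $V(\mathbf c)$ be the matrix whose $j$th column is $A(\mathbf c)^{n-j}\mathbf e_n$. It is lower triangular with diagonal entries $(-1)^{n-j}$. By the Cayley–Hamilton theorem, $V(\mathbf c)^{-1}A(\mathbf c)V(\mathbf c)$ is a companion matrix, which depends only on the spectrum. Therefore $V(\mathbf a)V(\mathbf b)^{-1}=I+X$ with $X\in\mathcal L$, and

$$A(\mathbf a)(I+X)=(I+X)A(\mathbf b).$$

By (3), this says that $BX=-(w+z)X$ and $DX=\mathbf b-\mathbf a$. Interchanging $\mathbf a$ and $\mathbf b$, we obtain $\tilde X\in\mathcal L$ with $B\tilde X=-(w-z)\tilde X$ and $D\tilde X=\mathbf a-\mathbf b$. Since $D(X+\tilde X)=0$, the matrix $X+\tilde X$ vanishes on the subdiagonal. Lemma 4 gives $X=0$, so $\mathbf a=\mathbf b$.

Finally, let $T(\mathbf a)X=0$. Lemma 4 with $\mathbf b=\mathbf a$ and $\tilde X=-X$ gives $X=0$. By Lemma 1, $J(\mathbf a)$ is nonsingular. □

For $c_j=h^2q(jh)$ with $q$ continuous, both conditions have mesh-independent limits. Condition (12) asks for a common range of length less than 3. Condition (13) asks that the standard deviation of $q$ on $[0,\pi]$ be at most $2/\pi^2$, and it can be checked from the data alone.

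We now treat the continuous problem suggested by (2). We use the following facts about transformation operators, see [14] and [10, Chap. 5]. For $p,q\in C^1[0,\pi]$ there is a $C^2$ function $X$ on the triangle $0\le y\le x\le\pi$ such that

$$\Box X\equiv X_{xx}-X_{yy}=(p(x)-q(y))X,\qquad X(x,0)=0,\qquad X(x,x)=\tfrac12\int_0^x(p-q).$$

It satisfies $\varphi_p(x)=\varphi_q(x)+\int_0^xX(x,y)\varphi_q(y)\,dy$ for every $\lambda$. Here $\varphi_q$ solves the differential equation in (1) with $\varphi_q(0)=0$ and $\varphi_q'(0)=1$. If $p$ and $q$ have the same Dirichlet spectrum, then $X(\pi,\cdot)$ is orthogonal to all eigenfunctions for $q$, and so it vanishes.

**Theorem 3** *Let $p,q\in C^1[0,\pi]$ be strictly increasing with $\max\{p(\pi)-q(0),\,q(\pi)-p(0)\}<3$. If $p$ and $q$ have the same Dirichlet spectrum, and so do $-p$ and $-q$, then $p=q$.*

**Proof:** Let $X$ and $Y$ be the kernels for the pairs $(p,q)$ and $(-q,-p)$. Define $w$ and $z$ by $w+z=p(x)-q(y)$ and $w-z=q(x)-p(y)$. Then $\Box X=(w+z)X$ and $\Box Y=-(w-z)Y$.

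Both kernels vanish for $y=0$ and for $x=\pi$, and they agree on the diagonal. In Green's formula for $\Box$, the term from the diagonal contains only tangential derivatives, so it vanishes. Hence

$$0=\iint(Y\Box X-X\Box Y)=2\iint wXY.$$

With $S=X+Y$ and $E=X-Y$, we have $\iint wS^2=\iint wE^2$ and $\Box E=wS+zE$. As in (11), this gives $\|\Box E\|_{L^2}\le m\|E\|_{L^2}$ with $m=\max(w+|z|)<3$.

The function $E$ vanishes on all three sides of the triangle. Its odd extension across the diagonal is $C^1$ and piecewise $C^2$ on the square, and vanishes on its boundary. Its expansion in the functions $\sin kx\sin ly$ has no terms with $k=l$. Since $|k^2-l^2|\ge3$ for $k\ne l$, we get $\|\Box E\|_{L^2}\ge3\|E\|_{L^2}$. Thus $E=0$ and $wX=0$. As $w>0$ for $y<x$, we have $X=0$ and $p=q$. □

## 5 Conditioning Analysis

In this section $q\in C^1[0,\pi]$ is fixed with $q'>0$ on $[0,\pi]$, and $c_j=h^2q(jh)$. We write $J$, $T$ and $W$ for the operators at $\mathbf c$. The constants implied by $\lesssim$ and $\asymp$ depend only on $q$. In particular,

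$$W(s,t)\asymp h^3s,\qquad\|W\|\lesssim h^2. \tag{14}$$

### 5.1 The Limit of the Singular Couplings

Let $\tau_1^{(n)}\le\tau_2^{(n)}\le\cdots$ be the positive values of $\tau$ for which $J(\tau\mathbf c)$ is singular, listed with nullity.

**Theorem 4** *For each $k$, the limit $\tau_k=\lim_{n\to\infty}\tau_k^{(n)}$ exists and is finite. Moreover, $\tau_1\ge3/(q(\pi)-q(0))$, and $\tau_k\to\infty$ as $k\to\infty$.*

**Proof:** The $\tau_k^{(n)}$ are the singular values of $\hat B|_{\mathcal L_e}$, where $\hat B=W^{-1/2}BW^{-1/2}$. This operator has the left inverse $K_n=W^{1/2}GW^{1/2}$. The orthogonal complement of its range in $\mathcal L_o$ is $W^{1/2}\ker B$. Let $\Pi_n$ be the orthogonal projector onto this complement. Then $K_n(I-\Pi_n)$ is the pseudoinverse, and its nonzero singular values are the numbers $1/\tau_k^{(n)}$.

Put

$$\Omega=\{(\eta,\xi):0<\eta<\xi<2\pi-\eta\},\qquad\omega(\eta,\xi)=q\big(\tfrac{\xi+\eta}2\big)-q\big(\tfrac{\xi-\eta}2\big).$$

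Attach to the site $(s,t)$ the open square of side $2h$ centered at $(sh,th)$. The squares of one parity are disjoint and lie in $\Omega$. We embed each of $\mathcal L_e$ and $\mathcal L_o$ isometrically in $L^2(\Omega)$ as step functions with values $X(s,t)/(2h)$, and we extend $K_n$ and $\Pi_n$ by zero on the orthogonal complement of $\mathcal L_o$.

Since $W(s,t)=h^2\omega(sh,th)$, the kernel of $K_n$ converges boundedly almost everywhere to that of the operator

$$(K\phi)(\eta,\xi)=-\frac14\sqrt{\omega(\eta,\xi)}\int_0^\eta\!\!\int_\eta^\xi\sqrt{\omega(\eta',\xi')}\,\phi(\eta',\xi')\,d\xi'\,d\eta'.$$

So $K$ is compact and $K_n\to K$ in the Hilbert–Schmidt norm.

Let $\mathcal K$ be the closure in $L^2(\Omega)$ of the functions $\sqrt\omega\,(f(\xi)-f(\eta))$, where $f\in C[0,2\pi]$ is symmetric about $\pi$. Let $\Pi$ be the orthogonal projector onto $\mathcal K$. We claim that $\Pi_n\to\Pi$ strongly. Sampling $f$ on the grid and using Lemma 3, we see that $\Pi_n\phi\to\phi$ for $\phi\in\mathcal K$. It remains to show that any weak limit $\phi$ of a bounded sequence $\phi_n\in\operatorname{ran}\Pi_n$ lies in $\mathcal K$. For then $\|\Pi_n\psi\|^2=\langle\Pi_n\psi,\psi\rangle\to0$ whenever $\psi\perp\mathcal K$.

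By Lemma 3, $\phi_n=\sqrt{\omega_n}\,(f_n(\xi)-f_n(\eta))$ on $\Omega$. Here $f_n$ is a step function symmetric about $\pi$, and $\omega_n\to\omega$ uniformly. (Outside the squares both sides vanish, and there we set $\omega_n=\omega$.) We may assume that $f_n$ has mean zero on $(\pi/2,\pi)$. Fix $\epsilon\in(0,\pi/2)$. On $\{\eta>\epsilon\}$ the weight $\omega$ is bounded below, and

$$\iint_{\epsilon<\eta<\xi<\pi}(f_n(\xi)-f_n(\eta))^2=(\pi-\epsilon)\min_\theta\int_\epsilon^\pi(f_n-\theta)^2.$$

Hence $f_n$ is bounded in $L^2(\epsilon,\pi)$ for each such $\epsilon$. Passing to a subsequence, we obtain $\phi=\sqrt\omega\,(f(\xi)-f(\eta))$ with $f$ measurable and symmetric.

Truncating $f$ at the levels $\pm R$ does not increase $|f(\xi)-f(\eta)|$. Also, a bounded symmetric $f$ is a bounded almost everywhere limit of continuous symmetric functions. Dominated convergence now gives $\phi\in\mathcal K$, which proves the claim.

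As $K$ is compact, it follows that $K_n(I-\Pi_n)\to K(I-\Pi)$ in norm. So the singular values converge. The limit operator has infinite rank: for $E\in C_c^\infty(\Omega)$, the function $\phi=\omega^{-1/2}E_{\eta\xi}$ is orthogonal to $\mathcal K$, and $K\phi=-\frac14\sqrt\omega\,E$. Its singular values $1/\tau_k$ are therefore positive and tend to zero.

Finally, Theorem 2 gives $\tau_1^{(n)}(c_n-c_1)\ge\gamma$, and $\gamma/h^2\to3$. □

**Corollary 1** *There is an absolute constant $C$ such that, for every $n\ge3$, two distinct strictly increasing vectors in $(0,Ch^2)^n$ have the same spectrum.*

**Proof:** Take $q(x)=x$. By Theorem 4, the sequence $\tau_1^{(n)}$ is bounded. Now apply Theorem 1(c) at the strictly increasing vector $\tau_1^{(n)}\mathbf c$. □

Thus neither $\gamma$ in (12) nor $4/n^3$ in (13) can be improved in its order.

**Definition 1** *The potential $q$ is called nonresonant if $\tau_k\ne1$ for all $k$.*

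By Theorem 4, $q$ is nonresonant if $q(\pi)-q(0)<3$. For $q$ of any size, the multiple $\tau q$ is nonresonant for every $\tau>0$ outside the discrete set $\{\tau_k\}$.

### 5.2 Preliminary Lemmas

Each odd site $(s,t)$ determines a pair $s<r$ in $\mathcal O$, where $r=\min\{t,2N-t\}$. Every such pair comes from one or two sites, and $X^f=f(r)-f(s)$ at these sites.

**Lemma 5** *Let $q$ be nonresonant. Then for all large $n$ and all $X\in\mathcal L$,*

$$\|TX\|\asymp\|BX\|+\|WX\|.$$

**Proof:** The eigenvalues of $W^{-1/2}TW^{-1/2}$ are $1$ and $1\pm\tau_k^{(n)}$. By Theorem 4, they are bounded away from zero for large $n$. It suffices to prove $\|WT^{-1}\|\lesssim1$. By symmetry, this is the same as $\|T^{-1}W\|\lesssim1$.

Let $TX=WF$. The eigenvalue bound gives $\|W^{1/2}X\|\lesssim\|W^{1/2}F\|$. So by (14),

$$\|BX\|=\|W(F-X)\|\lesssim h^2\|F\|.$$

Write $X=X^f+X'$ as in (9). Then $\|X'\|\le N^2\|BX\|\lesssim\|F\|$. With $H=F-X'$, it remains to prove $\|X^f\|\lesssim\|H\|$. We know that

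$$W(X^f-H)=-BX\perp\ker B. \tag{15}$$

For $s\ne r$ in $\mathcal O$, let $k(s,r)$ be the sum of $h^{-3}W$ over the sites of the pair $\{s,r\}$, and put $k(s,s)=s$. By (14), $k(s,r)\asymp\min\{s,r\}$ and $\sum_rk(s,r)\asymp sN$. So the stochastic matrix $P(s,r)=k(s,r)/\sum_{r'}k(s,r')$ satisfies

$$P(s,r)\lesssim1/N\ \text{ for all }r,\qquad P(s,r)\gtrsim1/N\ \text{ for }r\ge N/2. \tag{16}$$

Test (15) against $X^\chi$, where $\chi$ is the indicator of $s\in\mathcal O$, and divide by $h^3\sum_rk(s,r)$. This gives

$$f=Pf+g,\qquad|g(s)|\lesssim\frac1N\sum|H|,$$

where the sum runs over the $O(N)$ odd sites whose pair contains $s$. Each site is counted for two values of $s$. Hence $\|g\|^2\lesssim\|H\|^2/N$ and $\|X^g\|^2\lesssim N\|g\|^2\lesssim\|H\|^2$.

The function $u=Pf=f-g$ satisfies $u=Pu+Pg$. By the first bound in (16), $\|Pg\|_\infty\lesssim N^{-1/2}\|g\|\lesssim\|H\|/N$. By the second, the rows of $P$ share a common part of mass $\delta\gtrsim1$. As in Doeblin's classical argument, $\operatorname{osc}(Pu)\le(1-\delta)\operatorname{osc}(u)$, where $\operatorname{osc}=\max-\min$.

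Therefore $\operatorname{osc}(u)\lesssim\|H\|/N$ and $\|X^u\|\le N\operatorname{osc}(u)\lesssim\|H\|$. Since $X^f=X^u+X^g$, the proof is complete. □

**Lemma 6** *For every function $f$ on $\mathcal O$,*

$$\|WX^f\|^2\asymp N^{-5}\min_\theta\sum_{s\in\mathcal O}s^2(f(s)-\theta)^2.$$

**Proof:** By (14), $\|WX^f\|^2\asymp N^{-6}\sum_{s<r}s^2(f(r)-f(s))^2$. For the upper bound, note that each term is at most $2s^2(f(s)-\theta)^2+2r^2(f(r)-\theta)^2$. For the lower bound, use $s\ge sr/N$ and the variance identity

$$\sum_{s<r}s^2r^2(f(r)-f(s))^2=\Big(\sum_{r\in\mathcal O}r^2\Big)\min_\theta\sum_{s\in\mathcal O}s^2(f(s)-\theta)^2,$$

in which $\sum r^2\asymp N^3$. □

For $\mathbf v\in\mathbb R^n$, define

$$v_i^\pm=\tfrac12(v_i\pm v_{N-i}),\qquad f_{\mathbf v}(2i+1)=v_1^-+\dots+v_i^-\quad(0\le i\le n).$$

Since $\mathbf v^-$ is antisymmetric, $f_{\mathbf v}(2N-t)=f_{\mathbf v}(t)$.

**Lemma 7** *For $\mathbf v\in\mathbb R^n$ and $X\in\mathcal L$, put $\rho(X)=\|\mathbf v+2DX\|+\|BX\|$. Then*

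$$\big\|W\big(X-\tfrac12X^{f_{\mathbf v}}\big)\big\|\lesssim\rho(X).$$

**Proof:** Write $X=X^f+X'$ as in (9), and let $\mathbf r=\mathbf v+2DX$. The map $\mathbf v\mapsto f_{\mathbf v}$ is linear, and $f_{DX^f}=f(1)-f$ by Lemma 3. Hence

$$f_{\mathbf v}-2(f-f(1))=f_{\mathbf r}-2f_{DX'}.$$

We have $\|f_{\mathbf r}\|_\infty\le\sqrt n\,\|\mathbf r\|$. The partial sums of $DX'$ telescope, so $\|f_{DX'}\|_\infty\le\|X'\|_\infty\le N\|BX\|$. Thus all entries of $X-\frac12X^{f_{\mathbf v}}$ are $O(N\rho(X))$, and its norm is $O(N^2\rho(X))$. The result follows from (14). □

### 5.3 The Preconditioner and the Condition Number

Define a symmetric positive definite matrix $M$, which does not depend on $q$, by

$$\mathbf v^TM\mathbf v=\frac{\|\mathbf v^+\|^2+(\mathbf 1^T\mathbf v)^2}{N}+\frac1{N^5}\min_\theta\sum_{s\in\mathcal O}s^2\big(f_{\mathbf v}(s)-\theta\big)^2. \tag{17}$$

**Theorem 5** *Let $q\in C^1[0,\pi]$ with $q'>0$ be nonresonant. Then there are $C$ and $n_0$, depending only on $q$, such that*

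$$C^{-1}\,\mathbf v^TM\mathbf v\le\|J\mathbf v\|^2\le C\,\mathbf v^TM\mathbf v\qquad(\mathbf v\in\mathbb R^n,\ n\ge n_0).$$

*The matrix $M^{-1}$ can be applied to a vector in $O(n)$ operations.*

**Proof:** By (5) and Lemmas 5 and 7,

$$\|J\mathbf v\|\asymp\min_X\big(\rho(X)+\|WX\|\big)\asymp\min_X\rho(X)+\|WX^{f_{\mathbf v}}\|.$$

By (5) at the zero vector, $\min_X\rho(X)\asymp\|J(\mathbf 0)\mathbf v\|$. Now $[J(\mathbf 0)]_{kj}=(1-\cos2kjh)/N$, and the orthogonality of the cosines gives

$$\|J(\mathbf 0)\mathbf v\|^2=\big(\|\mathbf v^+\|^2+(\mathbf 1^T\mathbf v)^2\big)/N.$$

Together with Lemma 6, this proves the two bounds.

The two terms in (17) act on $\mathbf v^+$ and $\mathbf v^-$ separately. Given $\mathbf g\in\mathbb R^n$, put $d_i=g_i^-$ for $1\le i\le\ell$, and $d_0=d_{\ell+1}=0$. Summation by parts gives

$$(\mathbf g^-)^T\mathbf v^-=2\sum_{i=0}^\ell(d_i-d_{i+1})\big(f_{\mathbf v}(2i+1)-\theta\big)$$

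for every $\theta$. Hence the dual of the quadratic form (17) is

$$\mathbf g^TM^{-1}\mathbf g=N\|\mathbf g^+\|^2-(\mathbf 1^T\mathbf g)^2+4N^5\sum_{i=0}^\ell\frac{(d_{i+1}-d_i)^2}{(2i+1)^2}.$$

So $M^{-1}$ is a matrix with $O(n)$ nonzero entries plus a matrix of rank one. □

Consequently, in exact arithmetic, conjugate gradients for $J^TJ\mathbf v=J^T\mathbf y$ with preconditioner $M$ reduce $\|\mathbf y-J\mathbf v\|$ by a factor $\epsilon$ in $O(\log(2/\epsilon))$ steps, uniformly in $n\ge n_0$. This residual is the quantity tested by the inner stopping rule of [2]. The approximate Jacobians of that method converge to $J$ by [2, Lemma 2 and the proof of Theorem 1]. So the same bound holds for them in a neighborhood of the solution, whose size may depend on $n$.

We finish the analysis with the spectral condition number $\kappa$.

**Theorem 6** *For every $\mathbf a\in\mathbb R^n$ with $J(\mathbf a)$ nonsingular,*

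$$\kappa(J(\mathbf a))\ge2\Big(\sum_{i=1}^{n-1}(a_{i+1}-a_i)^2\Big)^{-1/2}.$$

*Thus the condition number is at least of order $n^{5/2}$ for every Lipschitz potential. If $q\in C^1[0,\pi]$ with $q'>0$ is nonresonant, then $\kappa(J)\asymp n^{5/2}$ for large $n$.*

**Proof:** The matrix $J(\mathbf a)$ is doubly stochastic, so its norm is one. Let $X$ have ones on the subdiagonal and zeros elsewhere. Then $BX=0$ and $DX=\mathbf e_n-\mathbf e_1$. For $\mathbf v=-2DX$ we have $\|\mathbf v\|^2=8$, while (5) gives $\|J(\mathbf a)\mathbf v\|^2\le2\sum(a_{i+1}-a_i)^2$. This is the lower bound. For a Lipschitz potential, the sum is $O(h^5)$.

For the upper bound, $v_i^-=f_{\mathbf v}(2i+1)-f_{\mathbf v}(2i-1)$ gives $\|\mathbf v^-\|^2\le8\sum_{s\in\mathcal O}(f_{\mathbf v}(s)-\theta)^2$ for every $\theta$. Hence $\mathbf v^TM\mathbf v\ge\|\mathbf v\|^2/(8N^5)$, and Theorem 5 applies. □

## 6 Examples

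Both examples are exact computations. We have not run numerical experiments.

**Example 1.** For $n=3$,

$$\det T(\mathbf c)=(c_3-c_1)\big[(c_2-c_1)(c_3-c_2)-1\big].$$

Every strictly increasing ray contains one singular point, as Theorem 1(b) predicts. Here $\gamma=\sqrt2$. Since $(-1,0,1)$ is singular, Theorem 1(c) shows that $\gamma$ cannot be replaced in (12) by any number larger than 2. The increasing vectors

$$\left(-\tfrac34,\,-\tfrac7{12},\,\tfrac43\right),\qquad\left(-\tfrac43,\,\tfrac7{12},\,\tfrac34\right)$$

both give the eigenvalues $2$ and $2\pm\sqrt{481}/12$.

**Example 2.** Consider the potential $q(x)=e^{3x}$ of [2]. It is too large for Theorem 2. Nevertheless, *its Jacobian is nonsingular for every $n\ge3$.*

Indeed, $\det T(\mathbf c)=Q(h^2,e^{3h})$, where

$$Q(x,y)=\det T\big(x\,(y,y^2,\dots,y^n)\big)\in\mathbb Z[x,y].$$

The leading coefficient of $Q$ in $x$ is $\prod_{i>j}(y^i-y^j)$, so $Q\ne0$. Nesterenko [12] proved that $\pi$ and $e^\pi$ are algebraically independent over $\mathbb Q$. Hence so are $h^2$ and $e^{3h}$, and $\det J(\mathbf c)\ne0$ by (4). The hypotheses of the convergence theorems in [2] therefore hold for this test problem on every such mesh.

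Theorems 5 and 6 apply to $\tau e^{3x}$ for all $\tau>0$ outside a discrete set. We have not decided whether $\tau=1$ belongs to that set.
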